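# Loss and Recovery of Transient Stability in Grid-Forming Converters With Sampled Complex Droop Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex droop control is known to be bounded and, under explicit conditions, globally stable in continuous time. We ask whether this remains true when a digital controller holds the complex frequency constant over each sampling period $h$. For one converter with amplitude regulation, a static line, and no limiter, it fails at every sampling rate: a set of initial voltages of positive area generates unbounded trajectories. Under the known global stability condition, the area of this set within a fixed disc about zero voltage has exact order $h\,2^{-\log^*(1/h)}$ as $h\to0$, where $\log^*$ is the iterated logarithm. Under its equilibrium-independent version, bolted faults with a random pre-fault state acquire a critical clearing time proportional to $\ln(1/h)$. The controller state also diverges in the full-order model, with high probability from small voltages, if the linear dynamics are stable and the current measurement has Gaussian noise. Finally, for the static line at nominal grid frequency, a limiter on the complex frequency restores almost global stability under explicit conditions.

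**Index Terms.** Complex droop control, complex frequency, critical clearing time, grid-forming control, sampled-data systems, transient stability.

## I. Introduction

Grid-forming converters must remain synchronized through severe grid faults. Dispatchable virtual oscillator control (dVOC) [2] is attractive for this purpose because its large-signal behavior can be certified. In terms of the complex frequency [6], dVOC is a droop law that drives an integrator for the logarithm of the complex voltage. This form is called complex droop control.

Table I summarizes past stability studies. Islanded networks are treated in [2]–[4]. For a grid-connected converter, He, Huang, Subotić, Häberle, and Dörfler [1] prove that the second-order dynamics are always bounded, and they give a condition for global stability. Decentralized conditions follow in [5]; see also the review [8]. The logarithmic integrator is also the basis of dynamic complex-frequency control [7].

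**Table I. Past studies of dVOC and complex droop control**

| Ref. | System | Time | Result |
|---|---|---|---|
| [2]–[4] | Islanded networks | Continuous | Almost global stability |
| [1] | One converter on a grid | Continuous | Boundedness, global stability (second order) |
| [5] | Several converters on a grid | Continuous | Global stability |
| [7] | Dynamic droop gains | Continuous | Small-signal stability |
| [9] | Redesigned oscillator | Discrete | Scenario tests |

The experiments in [1] run the controller in polar coordinates at 8 kHz, and the authors note that rectangular coordinates may need a faster rate. The equivalence of the two forms, however, rests on the chain rule, which sampling does not respect. General sampled-data results such as [10] give practical stability on compact sets. Here the logarithmic coordinate is singular at zero voltage, which is where a severe fault takes the converter. We know of no large-signal analysis of this sampled loop.

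The loop turns out to be a nonholomorphic perturbation of the entire map $w\mapsto we^{c-w}$, whose case $c=0$ is studied in [14]. We borrow two ideas from complex dynamics: the nested-square area estimates of McMullen [11], and the summation of derivatives over disjoint preimages, as in Sullivan [16]. Area theorems for entire maps [11]–[13] do not apply to the perturbed map. Our contributions, for a single converter, are as follows.

- We prove that, with amplitude regulation and a static line, unbounded trajectories fill a set of positive area at every sampling rate. A probabilistic version covers the full-order model with stable linear dynamics and sensor noise.
- For a static line and fast sampling, we determine the order of this area and the resulting critical clearing time under the stability conditions of [1].
- We prove that a complex-frequency limiter restores almost global stability for the static line at nominal frequency. No continuous update of the complex angle can achieve global stability.

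Sections II and III give the model. Sections IV and V present the instability results, Section VI the limiter, and Section VII a case study. Section VIII concludes. The formal statements and proofs are in the appendices.

## II. Preliminaries

### A. Complex Droop Control

Let $v\in\mathbb C\setminus\{0\}$ be the converter voltage in the grid synchronous frame. Its complex angle is $\vartheta=\ln v$ and its complex frequency is $\dot\vartheta$. Complex droop control [1] is

$$\dot\vartheta=j\omega_\Delta+\eta e^{j\varphi}\Big(\frac{p^\star-jq^\star}{v^{\star2}}-\frac iv\Big)+\eta\alpha\Big(1-\frac{|v|^2}{v^{\star2}}\Big).\tag{1}$$

Here $i$ is the output current, $\eta>0$ and $\alpha\ge0$ are gains, $\varphi$ is the rotation angle, stars mark setpoints, and $\omega_\Delta$ is the nominal frequency minus the grid frequency. A static line of admittance $y\neq0$ to a grid voltage $v_g\ne0$ gives $i=y(v-v_g)$, and hence

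$$\dot v=f(v):=\lambda v+b-a|v|^2v,\tag{2}$$

$$\lambda=j\omega_\Delta+\eta\alpha+\eta e^{j\varphi}\Big(\frac{p^\star-jq^\star}{v^{\star2}}-y\Big),\qquad b=\eta e^{j\varphi}yv_g,\qquad a=\frac{\eta\alpha}{v^{\star2}}.$$

### B. Stability in Continuous Time

The global stability condition of [1] for an equilibrium $v_s$ is

$$\mu:=\tfrac a2|v_s|^2-\operatorname{Re}\lambda>0.\tag{3}$$

Its equilibrium-independent version is $\gamma:=-\operatorname{Re}\lambda>0$. Put $\tilde v=v-v_s$ and $L=|\lambda|+\frac32a|v_s|^2$. Then

$$-\operatorname{Re}\big(\overline{\tilde v}f(v)\big)\ge\big(\mu+\tfrac a2|v|^2\big)|\tilde v|^2,\qquad |f(v)|\le\big(L+\tfrac32a|v|^2\big)|\tilde v|.\tag{4}$$

Both inequalities follow from $f(v_s)=0$ and the identity

$$|v|^2v-|v_s|^2v_s=\tfrac12(|v|^2+|v_s|^2)\tilde v+\tfrac12(|v|^2-|v_s|^2)(v+v_s).$$

The first is the Lyapunov inequality of [1]. Taking $v=0$ in it shows that (3) implies $\operatorname{Re}(b\bar v_s)>0$.

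We write $|S|$ for the area of a set $S$ and $B_R$ for the disc $|v|\le R$. The number $\log^*x$ counts how many times $\ln$ must be applied to $x$ to obtain a value at most 1.

## III. Modeling and Stability Problem Statement

The controller evaluates (1) at the times $kh$ and holds the result until the next sample. This is the forward Euler rule for $\vartheta$. For the static line, it gives exactly

$$v_{k+1}=\Phi(v_k):=v_k\exp\big(hf(v_k)/v_k\big).\tag{5}$$

The equilibria of (2) are preserved. In the coordinate $w=hb/v$, the map is

$$G(w)=w\exp\big(c-w+\epsilon|w|^{-2}\big),\qquad c=-h\lambda,\quad\epsilon=a|b|^2h^3.\tag{6}$$

Let $\mathcal U_h$ be the set of initial voltages with unbounded trajectories. Under (3), let $\mathcal N_h\supset\mathcal U_h$ be the set of those that do not converge to $v_s$. We consider three questions.

1. Does fast sampling preserve boundedness and global stability, at least outside a null set?
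2. If not, how large is the exceptional set, and do faults reach it?
3. Which change to the controller restores the guarantee?

*Remark 1 (Scope).* We do not treat controllers that integrate $|v|$ instead of $\ln|v|$, or that clip the integrator state. We make no claim about the code used in [1], whose discretization is not specified. The effect is also distinct from the familiar divergence of Euler's rule from large initial data. Under (3), the rectangular rule $v\mapsto v+hf(v)$ converges from any fixed bounded set once $h$ is small, by (4).

## IV. Instability of Sampled Second-Order Dynamics

### A. Unbounded Trajectories

Suppose $\alpha>0$. At a very small voltage, the term $b/v$ makes one sample either shrink or enlarge the amplitude by an enormous factor. After an enlargement, the amplitude regulator overcorrects to a voltage far smaller than before, and the process repeats.

Theorem 3 shows that this behavior is typical near zero. For all gains and setpoints with $\alpha>0$,

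$$\frac{|B_R\setminus\mathcal U_h|}{|B_R|}\le C\sqrt{R/h}\qquad\text{if }0<R\le\frac{h}{C(1+\ln^2h)}.\tag{7}$$

*Remark 2 (Role of the amplitude regulator).* If $\alpha=0$, the sampled converter is almost globally stable exactly when $|1+h\lambda|<1$ (Proposition 6). The term that guarantees boundedness in continuous time is therefore responsible for the positive area of $\mathcal U_h$.

### B. Size of the Unstable Set

Suppose $\alpha>0$ and (3) holds. Theorem 8 shows that, for small $h$ and $R$ between $h$ and any fixed bound,

$$C^{-1}Rh\,2^{-\log^*(1/h)}\le|\mathcal U_h\cap B_R|\le|\mathcal N_h\cap B_R|\le CRh\,2^{-\log^*(1/h)}.\tag{8}$$

The factor $Rh$ is the area of a strip of width $h$ around the trajectory of (2) that runs into the origin. The last factor counts the chances to get away. The variable $w$ must be exponentiated about $\log^*(1/h)$ times before the regulator takes over, and each time half of the phases lead back to safety.

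### C. Critical Clearing Time

A bolted fault sets $b=0$. If $\gamma>0$, the voltage then decays like $e^{-\gamma t}$, toward the region in (7). Let $\alpha>0$, let the fault last for a time $t_f$, and let the pre-fault voltage be uniformly distributed on a fixed closed disc that excludes zero. With $\chi=he^{\gamma t_f}$, Theorem 9 gives, for small $h$,

$$\Pr(\text{no recovery})\le C\chi,\qquad \Pr(\text{unbounded})\ge1-C\chi^{-1/2}\ \text{ if }\chi\ge C\ln^2h.\tag{9}$$

Thus the outcome switches from recovery to divergence at

$$t_f=(1+o(1))\,\gamma^{-1}\ln(1/h).$$

In continuous time, the critical clearing time is infinite. After sampling, a larger margin $\gamma$ makes it shorter.

## V. Instability of Full-Order System Dynamics

In the full-order model of [1], $v$ is the voltage reference, and $i$ is the output of a linear system comprising the line, the filter, and the inner loops. With measurement noise $\xi_k$, the sampled controller is

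$$v_{k+1}=v_k\exp\Big(h\Big[\lambda+\eta e^{j\varphi}y-\eta e^{j\varphi}\frac{i_k+\xi_k}{v_k}-a|v_k|^2\Big]\Big).\tag{10}$$

Between samples, $|v|$ is monotone. If the linear system is asymptotically stable, then for a fixed initial state

$$|i_k|\le K\Big(1+\max_{l\le k}|v_l|\Big)\tag{11}$$

with some constant $K$. The same bound holds whenever hardware limits keep the current bounded.

Proposition 4 shows that, for $\alpha>0$ and Gaussian noise of any positive variance, the integrator state diverges with probability at least $1-C\sqrt{|v_0|}$. Saturation downstream of the integrator therefore does not remove the problem.

## VI. Recovery of Stability by a Limiter

Let $\omega_\Delta=0$. We limit the magnitude of the complex-frequency deviation to $\Omega>0$ and keep its direction:

$$v_{k+1}=v_k\exp\big(h\operatorname{sat}(f(v_k)/v_k)\big),\qquad \operatorname{sat}(z)=z\min\{1,\Omega/|z|\}.\tag{12}$$

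Assume (3), and put $\kappa=\min\{1/3,\mu/L\}$. Theorem 10 gives the conditions

$$h\Omega\le\kappa/2,\qquad h\big(L+6a|v_s|^2\big)\le\kappa.\tag{13}$$

Under them, $|v_k-v_s|$ never increases, and almost every trajectory converges to $v_s$. Proposition 11 shows that "almost" cannot be removed.

## VII. Case Study

We evaluate the formulas for Case Study I of [1], sampled at 8 kHz. The per-unit data are $1/y=0.08+0.2j$, $\varphi=-\arg y$, $p^\star=0.5$, $q^\star=0.2$, and $v^\star=v_g=\alpha=1$, with $\eta=2\pi\ \mathrm s^{-1}$ and $\omega_\Delta=0$. In units of $\mathrm s^{-1}$, we obtain $\lambda\approx-20.55+2.45j$, $b\approx29.17$, and $a\approx6.28$. Moreover, $v_s\approx1.055e^{0.089j}$.

During a bolted fault starting at $v_s$, the amplitude approaches $0.91e^{-20.55t}$ and reaches $h|b|$ after about 0.27 s. A fault of 0.45 s leaves $v\approx8.8\times10^{-5}e^{1.19j}$. One sample after clearing, (2) gives about 0.004 pu, whereas (5) commands roughly 400 pu.

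For the limiter, $\kappa=1/3$, and (13) holds with $\Omega=1333\ \mathrm s^{-1}$. The limiter is then inactive for $0.03\le|v|\le14$ pu, so normal operation is unaffected.

## VIII. Conclusion

Holding the complex frequency between samples removes the boundedness and global stability of amplitude-regulated complex droop control, however fast the sampling. For a static line, we have quantified the loss and shown how a limiter repairs it. The constants in (7)–(9) are not explicit. Extending the limiter guarantee to full-order and multi-converter systems remains open.

## Appendix A. Unbounded Trajectories

The letter $C$ denotes positive constants that may change from line to line. Except in Proposition 4, they are independent of $h\in(0,\bar h]$, where $\bar h$ is fixed. In particular, $c$ and $\epsilon$ are bounded. In this appendix, $a>0$.

Let $\mathcal U$ be the set $\mathcal U_h$ in the coordinate $w$, so that $G^{-1}\mathcal U=\mathcal U$. The map $G$ is real-analytic on $\mathbb C\setminus\{0\}$, and its Jacobian is nonzero for large $|w|$. Hence preimages of null sets are null. We write

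$$\Psi(w)=\ln w+c-w+\epsilon|w|^{-2}$$

for a local branch of $\ln G$.

A *tile* is a closed square of a fixed axis-parallel grid of side $2\pi$. Let $H_r=\{\operatorname{Re}w\le-r\}$, and let $p(r)$ be the infimum of $|\mathcal U\cap Q|/|Q|$ over tiles $Q\subset H_r$.

**Lemma 1.** There is $r_0$ such that:

(a) $p(r)\ge(\frac12-C/r)\,p(e^{r/2})$ for $r\ge r_0$.

(b) The set $Z$ of points whose whole orbit lies in $H_{r_0+2\pi}$ is null.

*Proof.* On a tile $Q\subset H_r$ with $r$ large, $\|D\Psi+I\|\le C/r$ and $\operatorname{Re}\Psi\ge r+1$. Thus $\Psi$ is injective with Jacobian $1+O(1/r)$. Its image lies between two concentric axis-parallel squares of sides $2\pi\pm C/r$.

Call a component of the preimage of a tile under $\exp$ a *cell*. Cells meeting these squares have diameter $O(e^{-r})$. On each, the Jacobian of $\exp$ is constant up to a factor $1+O(e^{-r})$.

The exponential maps a vertical segment of length $2\pi$ onto a full circle. Consequently, the cells inside the smaller square whose tiles lie in $H_{e^{r/2}}$ have total area at least $(\frac12-C/r)|Q|$. This proves (a).

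Likewise, the cells that meet the larger square and whose tiles meet the left half-plane have total area at most $(\frac12+C/r)|Q|$. Let $q$ be the supremum of $|Z\cap Q|/|Q|$ over all tiles. Every tile meeting $Z$ lies in $H_{r_0}$, and $G(Z)\subset Z$. For large $r_0$, this gives $q\le\frac34q$, so $q=0$. ∎

For $w=e^{s+j\theta}$, put $dm=ds\,d\theta$. Define the rings $A_l=\{l\le s<l+1\}$ for $l\in\mathbb Z$.

**Lemma 2.** There is $n_0$ such that $m(A_n\setminus\mathcal U)\le4\pi e^{-n/2}$ whenever $n\ge n_0$ and $e^{n/2}\ge2(n_0+|\ln\epsilon|)$.

*Proof.* Call $l$ *admissible* if $l\ge n_0$ or $l\le-n_0-|\ln\epsilon|$. For a Borel set $S$, put $\|S\|=\sup_l m(S\cap A_l)$.

*1) One-step bound.* We claim that, for large $n_0$ and an absolute constant $C_0\geq1$,

$$m(A_l\cap G^{-1}S)\le C_0\|S\|\quad\text{for admissible }l.\tag{14}$$

If $l>0$, cover $A_l$ by $O(e^{2l})$ unit squares. On each, $\|D\Psi+I\|\le\frac12$. So $\Psi$ is injective, has Jacobian at least $\frac14$, and has an image of diameter less than 3. The exponential maps that image injectively into at most four rings. Hence $G^{-1}S$ has area at most $16\|S\|$ in each square. Since $dm$ is at most $e^{-2l}$ times area on $A_l$, (14) follows.

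If $l<0$, use the coordinates $(t,\theta)$ with $t=\epsilon|w|^{-2}$. On $A_l$ we have $e^{-2}X<t\le X$, where $X=\epsilon e^{2|l|}\ge e^{|l|+n_0}$. The derivative of

$$\Psi=t+j\theta+c+\tfrac12\ln(\epsilon/t)-w$$

is within $\frac12$ of the identity. The same argument applies, with $O(X)$ unit squares and $dm=dt\,d\theta/(2t)$.

*2) Growth.* Let $\Sigma$ consist of the points $w\in A_l$, $l\ge n_0$, with $|\operatorname{Re}w|<e^{l/2}$. Then $m(\Sigma\cap A_l)\le2\pi e^{-l/2}$. If $l$ is admissible and $w\in A_l\setminus\Sigma$, the formula for $\Psi$ shows that $G(w)\in A_{l'}$ with $|l'|\ge\frac12e^{|l|/2}$.

Put $N_0=n$ and $N_{k+1}=\frac12e^{N_k/2}$. All indices with $|l|\ge N_1$ are admissible. An orbit from $A_n$ that avoids $\Sigma$ before time $k$ therefore passes through admissible rings, and at time $k$ it is in a ring with $|l|\ge N_k$. By (14), the points of $A_n$ that ever visit $\Sigma$ have measure at most

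$$\sum_{k\ge0}2\pi C_0^ke^{-N_k/2}\le4\pi e^{-n/2},$$

provided that $n_0$ is large.

*3) Unboundedness.* Every other orbit satisfies $|\ln|w_k||\to\infty$. If it is not in $\mathcal U$, then $\inf_k|w_k|>0$, so $|w_k|\to\infty$. Since it avoids $\Sigma$, this forces $\operatorname{Re}w_k\to-\infty$. The orbit then enters $Z$, which happens only for a null set of initial points. ∎

**Theorem 3.** Let $a>0$, $b\ne0$, $\lambda\in\mathbb C$, and $\bar h>0$. There is $C$ such that (7) holds for all $h\in(0,\bar h]$. In particular, $|\mathcal U_h|>0$ for every $h>0$.

*Proof.* The punctured disc $B_R$ is covered by the rings $A_n$ with $n\ge n_1=\lfloor\ln(h|b|/R)\rfloor$. Since $|\ln\epsilon|\le C(1+|\ln h|)$, the restriction on $R$ makes Lemma 2 applicable to all of them. On $A_n$, area in the $v$-plane is at most $h^2|b|^2e^{-2n}dm$. Summation gives

$$|B_R\setminus\mathcal U_h|\le Ch^2e^{-5n_1/2}\le CR^2\sqrt{R/h}.\qquad∎$$

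**Proposition 4.** Consider (10) with $a>0$ and a given $v_0\neq0$. Let the $\xi_k$ be independent circular complex Gaussian variables with a common positive variance. Suppose that $i_k$ is determined by $\xi_0,\dots,\xi_{k-1}$ and satisfies (11). Then

$$\Pr\big(|\ln|v_k||\to\infty\big)\ge1-C\sqrt{|v_0|},$$

where $C$ depends only on the parameters in (10), $K$, and the variance.

*Proof.* By enlarging $C$, we may assume that $|v_0|$ is small. Put $s_k=\ln|v_k|$, and call step $k$ *good* if $|s_{k+1}|\ge e^{|s_k|/2}$. Condition on the past, and suppose that all earlier steps were good. Then $|s_k|$ is large and exceeds all earlier values.

If $s_k<0$, then $s_{k+1}$ is Gaussian with standard deviation proportional to $e^{|s_k|}$. Step $k$ is therefore good except with probability $Ce^{-|s_k|/2}$.

If $s_k>0$, then $|i_k|\le2K|v_k|$. Except with probability $Ce^{-s_k}$, we also have $|\xi_k|\le|v_k|$. In that case $s_{k+1}\le s_k+C-hae^{2s_k}\le-e^{s_k/2}$, so the step is good.

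The exceptional probabilities sum to at most $Ce^{-|s_0|/2}$. ∎

## Appendix B. Size of the Unstable Set and Clearing Time

Let $g(w)=we^{c-w}$, whose singular values are $0$ and $e^{c-1}$. We use three standard facts.

- **(F1)** If $\phi$ is univalent on a disc of radius $r$ about $z$, then $|\phi''(z)/\phi'(z)|\le4/r$. If $\phi$ also omits zero, then $|\phi'(z)/\phi(z)|\le4/r$. These are the Bieberbach and Koebe estimates.
- **(F2)** The basin of an attracting fixed point of $g$ contains a singular value [15].
- **(F3)** For $c=0$, the negative real axis lies in the Julia set of $g$ [12], [14]. If an open set meets the Julia set, its image under some iterate of $g$ contains any prescribed compact subset of $\mathbb C\setminus\{0\}$ [15].

If $r_0$ is large and $r_{i+1}=e^{2r_i}$ or $r_{i+1}=e^{r_i/2}$, then $\log^*r_i=i+O(1)$. To see this, compare $r_i$ and $4r_i$, or $r_i$ and $r_i/4$, with iterates of $\exp$.

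We also write $E(x)=(e^x-1)/x$. Its power series gives

$$|E(x)-1|\le\tfrac35|x|\qquad\text{for }|x|\le\tfrac12.\tag{15}$$

### A. The Holomorphic Map

Fix $c=0$ or $c$ with $|1-c|<1$. Constants in this subsection may depend on $c$. Let $P$ be the closure of the forward orbits of the two singular values.

If $c=0$, the orbit of $1/e$ decreases to zero, so $P\subset[0,1/e]$. Otherwise, $c$ is an attracting fixed point with multiplier $1-c$. Since zero is fixed, (F2) shows that $P\setminus\{0\}$ lies in the basin of $c$. In both cases $P$ is compact and countable, so its complement is connected.

Let $\sigma$ be the measure with density $(1+|w|^2)^{-2}$, and put $\nu=\sum_{k\ge0}(g^k)_*\sigma$. Thus $\nu(S)$ is the number of visits to $S$, integrated over initial points.

**Lemma 5.** The measure $\nu$ is finite on compact subsets of $\mathbb C\setminus P$, and $\nu\{|w|>r\}\le C2^{-\log^*r}$ for large $r$.

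*Proof.* Let $\nu_N$ be the partial sum over $k\le N$, and let $\rho_N$ be its density. All constants below are independent of $N$.

*1) Local bound.* On a disc disjoint from $P$, the density $\rho_N$ is a sum of terms $|\phi'|^2(1+|\phi|^2)^{-2}$. Here $\phi$ ranges over the inverse branches of the iterates, which are univalent and omit zero. By (F1), the logarithm of each term has gradient at most $24/\operatorname{dist}(\cdot,P)$. Hence, along any path in $\mathbb C\setminus P$, $\rho_N$ changes by at most the factor

$$\exp\int\frac{24\,|dz|}{\operatorname{dist}(z,P)}.\tag{16}$$

Choose a nonperiodic point outside $P$ in the attracting or parabolic basin. A small disc $W$ about it is visited at most once by each orbit, so $\nu_N(W)\le\sigma(\mathbb C)=\pi$. By (16), $\rho_N$ is uniformly bounded on each compact subset of $\mathbb C\setminus P$.

*2) Angular regularity.* For large $|z|$,

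$$\rho_N(z)=(1+|z|^2)^{-2}+\sum_{g(x)=z}\frac{\rho_{N-1}(x)}{|z|^2|1-1/x|^2},$$

and every preimage satisfies $|x|\ge\frac12\ln|z|$. Rotate $z$ about the origin through an angle of at most $\pi$. Since $dz/z=(1/x-1)dx$, each preimage travels a distance of at most $2\pi$. By (16), $\rho_N$ is therefore constant on the circle through $z$, up to a factor $1+O(1/\ln|z|)$.

*3) Tail bound.* Put $M_N(r)=\nu_N\{|w|>r\}$. For large $r$, the inequality $|g(x)|>e^{2r}$ implies $|x|>r$ and $\operatorname{Re}x<\ln|x|$. These conditions select at most a fraction $\frac12+O(r^{-1}\ln r)$ of each circle. Moreover, $\nu_N\le\sigma+g_*\nu_N$ and

$$\sigma\{|w|>e^{2r}\}\le\sigma\{|w|>r\}/\ln r\le M_N(r)/\ln r.$$

Step 2 now yields

$$M_N(e^{2r})\le\big(\tfrac12+C/\ln r\big)M_N(r).\tag{17}$$

Fix a large $r_0$ for which this factor is at most $\frac34$. By Step 1, $M_N(r_0)\le C+\frac34M_N(r_0)$. Since $M_N(r_0)$ is finite, it is bounded independently of $N$. Iterating (17) along $r_{i+1}=e^{2r_i}$ gives $M_N(r_i)\le C2^{-i}$, because $\sum_i1/\ln r_i$ converges. Let $N\to\infty$. ∎

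The next result is a zero-area statement of the type known from [12], [13]. We include it because it follows directly from Lemma 5.

**Proposition 6.** Let $a=0$ and $b,\lambda\ne0$. The equilibrium $-b/\lambda$ of (5) is locally asymptotically stable and attracts almost every point if and only if $|1+h\lambda|<1$.

*Proof.* Here $G=g$, and the equilibrium is $w=c$. Asymptotic stability makes the iterates converge uniformly near $c$. Their derivatives $(1-c)^k$ then tend to zero, which proves necessity.

Conversely, let $|1-c|<1$. By Lemma 5 and the Borel–Cantelli lemma, almost every orbit is bounded and accumulates only on $P$. It cannot converge to zero, since $w_k\ne0$ and $|g'(0)|=e^{\operatorname{Re}c}>1$. It therefore accumulates at a point of $P\setminus\{0\}$, and so it enters the basin of $c$. ∎

### B. Motion Away From Zero Voltage

Assume (3), and fix $\bar R>0$. Put $d(v)=|v-v_s|-|v_s|$, so that $|d(v)|\le|v|$. The disc $\mathcal D=\{d\le\bar R\}$ contains $B_{\bar R}$. For a constant $M$, define

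$$\mathcal K=\{|v|<Mh\},\qquad\mathcal S=\{d\le-Mh\},\qquad\mathcal T=\mathcal D\setminus(\mathcal K\cup\mathcal S).$$

**Lemma 7.** There are positive constants $C_1$, $\beta$, and $M\ge2C_1$ such that, for small $h$:

(a) Every trajectory that enters $\mathcal S$ converges to $v_s$.

(b) On $\mathcal T$, the map $\Phi$ is injective, $|\Phi(v)-v|\le C_1h$, and $d(\Phi(v))\le d(v)-\beta h$.

(c) If $v_0,\dots,v_{k-1}\in\mathcal T$, then $k\le C(1+|v_0|/h)$ and $C^{-1}\le\det D\Phi^k(v_0)\le C$.

*Proof.* Write $\Phi(v)=v+hf(v)E(x)$ with $x=hf(v)/v$. On $\mathcal D\cap\{|v|\ge Mh/2\}$, we have $|x|\le C/M$ and $\|Dx\|\le Ch/|v|^2$. For large $M$, (4) and (15) give

$$|\Phi(v)-v|\le C_1h,\qquad\|D\Phi-I\|\le C_1\big(h+h^2/|v|^2\big),$$

$$|\Phi(v)-v_s|^2\le(1-2\mu h+Ch/M+Ch^2)|\tilde v|^2,$$

with constants independent of $M$. Fix $M\ge2C_1$ so large that, for small $h$,

$$\|D\Phi-I\|\le\tfrac12,\qquad|\Phi(v)-v_s|\le(1-\mu h/2)|\tilde v|.$$

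This proves (a) and the decrease of $d$, with $\beta=\mu|v_s|/4$.

Two points of $\mathcal T$ with the same image are at most $Mh$ apart. The segment between them lies in $\mathcal D\cap\{|v|\ge Mh/2\}$, where $\|D\Phi-I\|\le\frac12$. Hence they coincide, which completes (b).

In (c), the numbers $d(v_i)$ are $\beta h$-separated and lie in $(-Mh,|v_0|]$. This bounds $k$. Since also $|v_i|\ge\max\{Mh,|d(v_i)|\}$, we obtain $\sum_i(h+h^2/|v_i|^2)\le C$. This bounds the product of the Jacobians on both sides. ∎

### C. Area Law and Clearing Time

**Theorem 8.** Let $a>0$ and $b\ne0$, assume (3), and fix $\bar R>0$. There are $C,h_0>0$ such that (8) holds for $0<h\le h_0$ and $h\le R\le\bar R$.

*Proof.* Put $\ell=2^{-\log^*(1/h)}$ and $\zeta=1/w=v/(hb)$. In this coordinate, (5) is

$$T_h(\zeta)=T(\zeta)\exp(h\lambda-\epsilon|\zeta|^2),\qquad T(\zeta)=\zeta e^{1/\zeta}.$$

The map $T$ is conjugate to $g$ with $c=0$.

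*1) Upper bound in $\mathcal K$.* The set $\mathcal K$ is a fixed disc in the $\zeta$-plane, on which area is comparable to $\sigma$. Put $\Lambda=\ln\ln\ln(1/h)$. Discard the points whose $T$-orbit enters $|\zeta|<1/\Lambda$ or visits $|\zeta|\le2$ more than $\Lambda$ times. Since $P\subset[0,1/e]$, Lemma 5 bounds their $\sigma$-measure by

$$\nu\{|w|>\Lambda\}+\Lambda^{-1}\nu\{|w|\ge\tfrac12\}\le C\ell.$$

Consider a remaining $T$-orbit. Each visit to $|\zeta|\le2$ is followed by a point of modulus at most $2e^\Lambda$. Outside that disc, (15) gives

$$|T(\zeta)-\zeta-1|\le\frac3{5|\zeta|}\le\frac3{10}.$$

The real part thus increases at a fixed rate, and successive visits are $O(e^\Lambda)$ steps apart. After the last visit, or from the start if there is none, the real part exceeds any fixed constant within $O(e^\Lambda)$ steps. The increments are then as close to 1 as we wish.

Recall that $\operatorname{Re}(b\bar v_s)>0$. It follows that, at some time $k\le e^{2\Lambda}$,

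$$\operatorname{Re}(b\zeta_k\bar v_s)\ge(M+2)|v_s|,$$

and that $1/\Lambda\le|\zeta_i|\le e^{2\Lambda}$ for all $i\le k$.

On the annulus $1/(2\Lambda)\le|\zeta|\le2e^{2\Lambda}$, we have $|T'|\le e^{3\Lambda}$ and $|T_h-T|\le Che^{4\Lambda}$. By induction, the $T_h$-orbit and the $T$-orbit differ up to time $k$ by at most

$$Che^{4\Lambda}\exp(3\Lambda e^{2\Lambda})\le\sqrt h.$$

The last inequality holds for small $h$ because $e^{2\Lambda}=(\ln\ln(1/h))^2$. The true voltage therefore satisfies $\operatorname{Re}(v_k\bar v_s)\ge(M+1)h|v_s|$ and $|v_k|^2=o(h)$. Hence

$$d(v_k)\le\frac{|v_k|^2/2-\operatorname{Re}(v_k\bar v_s)}{|v_s|}\le-Mh,$$

and the trajectory converges by Lemma 7(a). We conclude that $|\mathcal N_h\cap\mathcal K|\le Ch^2\ell$.

*2) Upper bound in $B_R$.* By Lemma 7, a point of $\mathcal N_h\cap B_R$ stays in $\mathcal T$ until it enters $\mathcal N_h\cap\mathcal K$, at some time $k\le CR/h$. For each $k$, the map $\Phi^k$ is injective on the corresponding points and has Jacobian at least $C^{-1}$. Summing over $k$ gives $|\mathcal N_h\cap B_R|\le CRh\ell$.

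*3) Lower bound in one tile.* Let $r=\ln(1/h)$. By the proof of Lemma 1, $G$ maps a tile in $H_r$ at most two-to-one into the rings $A_n$ with $n\ge r$. Its Jacobian from area to $m$ is bounded below. For small $h$, Lemma 2 applies to these rings and gives $p(r)\ge1-C\sqrt h\ge\frac12$.

Now apply Lemma 1(a) along $r_{i+1}=e^{r_i/2}$ until $r_i\ge r$. This takes $\log^*(1/h)+O(1)$ steps. Since $\sum_i1/r_i$ converges, we obtain $p(r_0)\ge\ell/C$.

Fix a tile $Q_0\subset H_{\max\{r_0,|b|\}}$. Then $|\mathcal U\cap Q_0|\ge\ell/C$, and $Q_0$ corresponds to a subset of $B_h$. This proves the lower bound in (8) whenever $R$ is at most a fixed multiple of $h$.

*4) Lower bound in $B_R$.* We have $d(v)\ge-\operatorname{Re}(v\bar v_s)/|v_s|$. So we can fix $M_1>2$ such that $d(hb\zeta)\ge2Mh$ on the disc $D=\{|\zeta+M_1|<1\}$.

By (F3), some iterate $T^{k_0}$ maps $D$ over the compact set $1/Q_0$. As $h\to0$, $T_h^{k_0}\to T^{k_0}$ in $C^1(\overline D)$. Each point of $1/Q_0$ has a preimage in $D$ of positive local degree. By stability of the degree and compactness, $T_h^{k_0}(D)\supset1/Q_0$ for small $h$. The Jacobian is bounded above, so the set $S=\mathcal U_h\cap hbD$ satisfies $|S|\ge h^2\ell/C$.

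Suppose $d(v')\ge2Mh$ and $|v'|\le\bar R/2$. The closed disc of radius $C_1h$ about $v'$ lies in $\mathcal T$, and $v\mapsto v'-(\Phi(v)-v)$ maps it into itself. By Brouwer's theorem, it contains a preimage $v$ of $v'$. Moreover, $d(v)\ge d(v')$, so the construction can be repeated.

By Step 3, we may assume $hbD\subset B_{R/4}$. For $0\le k\le R/(4C_1h)$, let $S_k$ be the set of $v_0\in B_R$ with $v_0,\dots,v_{k-1}\in\mathcal T$ and $v_k\in S$. Then $S_k\subset\mathcal U_h$, and the construction shows that $\Phi^k(S_k)=S$. Lemma 7(c) gives $|S_k|\ge|S|/C$.

If $S_k$ and $S_{k'}$ intersect, Lemma 7(b) gives $\beta h|k-k'|\le\operatorname{diam}S\le2|b|h$. The sets therefore have bounded overlap, and their union has area at least $Rh\ell/C$. ∎

**Theorem 9.** Let $a>0$, $b\ne0$, and $\gamma>0$. Let $v_0$ be uniformly distributed on a fixed closed disc that excludes zero. Apply (5) with $b$ replaced by zero for $n$ samples, and with $b$ restored afterwards. Put $t_f=nh$. Then (9) holds for all small $h$ and all $n$, where recovery means $v_k\to v_s$.

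*Proof.* During the fault, the phase rotates rigidly, and $s_k=\ln|v_k|$ obeys

$$s_{k+1}=s_k-\gamma h-hae^{2s_k}.$$

Hence $s_k\le s_0-\gamma kh$ and $h\sum_ke^{2s_k}\le C$. For small $h$, it follows that

$$s_n=-\gamma t_f+O(1),\qquad\frac{ds_n}{ds_0}=\prod_{k<n}(1-2hae^{2s_k})\in[C^{-1},1].$$

Thus $v_n$ lies in $B_R$ with $R=C_2e^{-\gamma t_f}$, for a constant $C_2\ge1$, and its probability density is at most $C/R^2$.

If $\chi\le1$, Theorem 8 bounds the probability of $\mathcal N_h$ by $Ch/R\le C\chi$. For $\chi>1$, that bound is trivial. The second inequality in (9) follows from Theorem 3, since $R/h=C_2/\chi$. ∎

## Appendix C. Stability With the Limiter

**Theorem 10.** Let $a\ge0$ and $b\ne0$, and assume (3) and (13). Along every trajectory of (12), $|v_k-v_s|$ is nonincreasing. The equilibrium $v_s$ is asymptotically stable and attracts all initial voltages outside a null set. The remaining trajectories converge to zero.

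*Proof.* Put $\delta=h\Omega\le1/6$.

*1) Lyapunov decrease.* One step is $v'=v+\tau f(v)E(x)$, where $0<\tau\le h$, $x=\tau f(v)/v$, and

$$\tau|f|=\min\{h|f|,\delta|v|\}.$$

By (4), $-\operatorname{Re}(\overline{\tilde v}f)\ge\kappa|\tilde v||f|$. By (13) and (15), $|E-1|\le0.3\kappa\le0.1$.

We also have $\tau|f|\le\kappa|\tilde v|$. For $|v|\ge2|v_s|$, this follows from $\delta|v|\le2\delta|\tilde v|$. For $|v|\le2|v_s|$, it follows from (4) and the second condition in (13). Consequently,

$$|v'-v_s|^2-|\tilde v|^2\le-1.4\kappa\tau|f||\tilde v|+1.21\tau^2|f|^2\le-0.19\kappa\tau|f||\tilde v|.$$

By (4), $f$ vanishes only at $v_s$. So the only possible accumulation points are $v_s$ and zero. By monotonicity, every trajectory converges to one of them, and $v_s$ is asymptotically stable.

*2) Trajectories that tend to zero.* Rotate coordinates so that $b>0$, and write $v=re^{j\theta}$. Near zero, the limiter is active and the map is

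$$(r,\theta)\mapsto\big(re^{\delta\operatorname{Re}u},\ \theta+\delta\operatorname{Im}u\big),\qquad u=e^{-j\theta}\frac{f(re^{j\theta})}{|f(re^{j\theta})|}.$$

It extends smoothly across $r=0$, where $u=e^{-j\theta}$.

Suppose $r_k\to0$, and let $\psi_k\in[0,\pi]$ be the circular distance of $\theta_k$ from zero. Then $\psi_{k+1}=\psi_k-\delta\sin\psi_k+o(1)$. Unless $\psi_k\to\pi$, this recursion eventually keeps $\psi_k$ near zero. Then $r_k$ increases, which is a contradiction.

Hence $(r_k,\theta_k)\to(0,\pi)$. This point is a saddle with multipliers $e^{-\delta}$ and $1+\delta$. The trajectory therefore eventually lies on its local stable curve, which is a null set.

The map (12) is given at each point by one of two formulas, according to whether the limiter is active. Each formula is real-analytic on the connected set $\mathbb C\setminus\{0,v_s\}$. Neither Jacobian vanishes identically: consider the saturated formula near zero, and the unsaturated one near $v_s$, where $h\|Df\|<1$. Preimages of null sets are thus null, which completes the proof. ∎

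The last result is a discrete-time form of a familiar topological obstruction [17].

**Proposition 11.** If $F:\mathbb C\setminus\{0\}\to\mathbb C$ is continuous, the map $v\mapsto ve^{F(v)}$ has no globally asymptotically stable fixed point in $\mathbb C\setminus\{0\}$.

*Proof.* The map is homotopic to the identity, so every iterate of the unit circle winds once around zero. Global asymptotic stability would make these curves converge uniformly to a nonzero point. Their winding number would eventually be zero. ∎
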